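# INDUCTIVE INFERENCE FROM NEGATIVE DATA WITHOUT DECIDABLE MEMBERSHIP

Claude

*Autonomous unpublished manuscript*

### Abstract

Shinohara proved that an indexed family of nonempty recursive languages with finite thickness is inferable from negative data. We extend this theorem to indexed families of recursively enumerable (r.e.) languages, with grammars as guesses, under a combinatorial condition: no member has an *escape*. The condition holds if the languages are nonempty and each string belongs to them for only finitely many indices, although such a family need not be inferable from positive data.

For families of nonempty r.e. languages without repetitions, our condition is the weakest of its kind. It is implied by every property that holds for finite classes, is preserved by renaming of strings and by disjoint sums, and guarantees inferability from negative data relative to every oracle. If arbitrary repetitions are allowed, families of nonempty r.e. languages of thickness $k\ge2$ require exactly $k-1$ inference machines in the worst case.

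## 1. Preliminaries

We first fix the framework, which goes back to Gold [5] and Angluin [1], and recall what is known about negative data.

A *language* is a set of strings over a fixed finite alphabet $\Sigma$. We write $L^c=\Sigma^*-L$, and fix an effective ordering of all strings. Let $W_0,W_1,\dots$ be a standard numbering of the r.e. languages. A *grammar* for $L$ is a number $g$ with $W_g=L$.

DEFINITION 1. A sequence $\mathcal L=L_1,L_2,\dots$ is an *indexed family of r.e. languages* if the relation $x\in L_i$ is r.e. A recursive set $R$ is a *test set* for $\mathcal L$ if this relation is decidable for all $i$ and all $x\in R$. If $\Sigma^*$ is a test set, $\mathcal L$ is an *indexed family of recursive languages*. The family is *without repetitions* if $L_i\ne L_j$ whenever $i\ne j$.

The empty set is a test set for every indexed family of r.e. languages.

DEFINITION 2. A *presentation* of a nonempty set $S$ is an infinite sequence whose terms are exactly the strings of $S$. Presentations of $L$ and of $L^c$ are called *positive* and *negative* presentations of $L$.

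DEFINITION 3. An *inference machine* is a total recursive function from finite sequences of strings to numbers. It *converges to $g$* on a presentation if it takes the value $g$ on almost all initial segments. It *infers $L$ from negative (positive) data* if it converges to a grammar for $L$ on every negative (positive) presentation of $L$. A family is *inferable* from such data if one machine infers all the members that have such a presentation.

Totality is no restriction, since a slow computation may be postponed while the previous guess is repeated. For the same reason there is an effective list $M_0,M_1,\dots$ of machines such that every machine is matched by some $M_e$, which converges to the same value wherever the given machine converges.

DEFINITION 4. A family has *finite thickness* if each string belongs to only finitely many distinct members, and *thickness at most $k$* if it belongs to at most $k$ of them. It is *thin* if each string belongs to $L_i$ for only finitely many indices $i$.

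A family of finite thickness is thin if each of its languages has finitely many indices.

**THEOREM 1.** [1, 10] *An indexed family of nonempty recursive languages with finite thickness is inferable from positive data and from negative data.*

The first half is due to Angluin, and the second is the main theorem of Shinohara [10]. For positive data, the hypothesis was weakened by Wright [13] to finite elasticity, and further by Sato and Umayahara [9] to the existence of a *pair of finite tell-tales* for every member. Applied to complements, their theorem takes the following form.

**THEOREM 2.** [9] *An indexed family of recursive languages is inferable from negative data if every member $L$ has finite sets $T\subseteq L$ and $N\subseteq L^c$ such that every member which includes $T$ and is disjoint from $N$ is included in $L$.*

We call this hypothesis Condition A. Theorem 2 is the earlier result closest to ours.

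Both theorems assume decidable membership. For families of r.e. languages, inference from positive data was characterized by de Jongh and Kanazawa [6], and the synthesis of machines was studied by Baliga, Case and Jain [2]. Gao and Stephan [4] studied co-r.e. languages and positive data, which is our setting after complementation. They characterized conservative inference and showed that vacillation among finitely many correct guesses can be eliminated.

Two standard tools will be needed. A statement about $q$ is *decidable in the limit* if its truth value is the limit of values computed from $q$ and from growing segments of the input. Boolean combinations of semidecidable statements are of this kind. If such a statement holds for some $q$, the least such $q$ can be found in the limit: at step $n$, take the least of the first $n$ candidates that currently appears to satisfy it.

The other tool is the locking argument of Blum and Blum [3]. Fix a recursive bijection $(e,t,y)\mapsto\langle e,t,y\rangle$ from $\mathbb N\times\mathbb N\times\Sigma^*$ onto $\Sigma^*$, and call $t$ the *height* of $\langle e,t,y\rangle$. With $\lambda$ the empty string, put
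$$z(e,t)=\langle e,t,\lambda\rangle,\qquad Z_e=\{z(e,t)\mid t\ge0\}.$$

**LEMMA 3.** *Let $S_0,S_1,\dots$ be nonempty uniformly recursive sets. Suppose that, whenever $W_e$ is finite, a nonempty proper subset $S'_e$ of $S_e$ is given such that all strings in $S_e-S'_e$ have height at least $|W_e|$. Then there is no machine which converges on all presentations of these sets and never has the same limit on a presentation of $S_e$ and one of $S'_e$.*

**PROOF.** Assume that $M$ is such a machine. Call a finite sequence $\sigma$ over $S_e$ *stable* if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $S_e$. A stable sequence exists. Otherwise, by alternately forcing a change of guess and appending the next string of $S_e$, we would obtain a presentation on which $M$ diverges.

Stability is co-r.e. in $e$ and $\sigma$. Hence an oracle for the halting problem computes the first stable sequence $\sigma_e$, and a bound $b(e)$ on the heights of its strings.

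If $W_e$ is finite, $\sigma_e$ contains a string of $S_e-S'_e$. For otherwise it extends to presentations of both sets, and $M$ converges to $M(\sigma_e)$ on both. Therefore $W_e$ is finite if and only if $|W_e|\le b(e)$, and the halting oracle decides this inequality. This is impossible, because $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [12]. $\square$

## 2. Inference of R.E. Languages from Negative Data

How much of Theorem 1 survives when membership is only semidecidable? Its first half fails, as a simple example in the spirit of [2] shows.

**THEOREM 4.** *Some thin indexed family of nonempty r.e. languages is not inferable from positive data.*

**PROOF.** List, for each $e$, the languages $Z_e$ and $Z'_e=\{z(e,t)\mid t\le|W_e|\}$. Each string belongs to the languages of at most two indices. Apply Lemma 3 with $S_e=Z_e$ and $S'_e=Z'_e$. $\square$

Does the second half fail with it? We show that it survives, and under a hypothesis much weaker than thinness.

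DEFINITION 5. Let $L$ be a member of $\mathcal L$ and let $R\subseteq\Sigma^*$. An *$R$-escape from $L$* is an infinite sequence $(j_1,x_1),(j_2,x_2),\dots$ such that

1) the indices $j_n$ are pairwise distinct, and so are the strings $x_n$,
2) $x_n\in L_{j_n}-L$ for all $n$,
3) each string of $L$ belongs to $L_{j_n}$ for almost all $n$, and
4) each string of $R-L$ belongs to $L_{j_n}$ for only finitely many $n$.

We say that $\mathcal L$ satisfies *Condition B for $R$* if no member has an $R$-escape.

**LEMMA 5.** *A member $L$ has no $R$-escape if and only if there are finite sets $T\subseteq L$, $N\subseteq R-L$, $E\subseteq L^c$ and a finite set $F$ of indices such that, for all $j\notin F$,*
$$T\subseteq L_j\ \text{ and }\ N\cap L_j=\emptyset\ \Longrightarrow\ L_j\subseteq L\cup E. \tag{$*$}$$

**PROOF.** Suppose that both these sets and an escape exist. For large $n$ we have $j_n\notin F$, $x_n\notin E$, $T\subseteq L_{j_n}$ and $N\cap L_{j_n}=\emptyset$. Then $x_n$ contradicts $(*)$.

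Suppose that no such sets exist. We choose $(j_n,x_n)$ by induction. Let $T$ and $N$ be the parts of $L$ and of $R-L$ among the first $n$ strings, and let $E=\{x_1,\dots,x_{n-1}\}$ and $F=\{j_1,\dots,j_{n-1}\}$. Some $j_n\notin F$ violates $(*)$, and we take $x_n\in L_{j_n}-(L\cup E)$. The resulting sequence is an $R$-escape. $\square$

The following is our main theorem. The device of guessing a union of unrefuted languages is related to the elimination of vacillation in [4]. Here the union may have infinitely many terms.

**THEOREM 6.** *Let $\mathcal L$ be an indexed family of r.e. languages with test set $R$. There is a machine which infers from negative data every member $L\ne\Sigma^*$ that has no $R$-escape. In particular, if $\mathcal L$ satisfies Condition B for $R$, it is inferable from negative data. When $R=\Sigma^*$, the machine can be made to converge to an index of $L$ in $\mathcal L$.*

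**PROOF.** List effectively all quadruples $q=(T,N,E,F)$, where $T,N,E$ are finite sets of strings, $N\subseteq R$, and $F$ is a finite set of indices. Put
$$H_q=\Big(\bigcup\{L_j\mid j\notin F,\ T\subseteq L_j,\ N\cap L_j=\emptyset\}\Big)-E.$$
Since $N\subseteq R$, the relation $N\cap L_j=\emptyset$ is decidable. Hence $H_q$ is r.e., and a grammar $h(q)$ for it can be computed from $q$.

The machine works as follows, where $V[n]$ denotes the part of an r.e. set $V$ enumerated in $n$ steps.

```
begin
  n := 0;  S := empty
  loop
    begin
      n := n + 1;  add the next input string to S
      find the least q = (T,N,E,F) among the first n quadruples with
          T ∩ S = ∅                         and
          N ∪ E ⊆ S                         and
          L_j[n] ∩ S ≠ ∅ for all j in F     and
          H_q[n] ∩ S = ∅
      if found then output h(q) else output 0
    end
end
```

Let the input be a negative presentation of a member $L=L_i$ without an $R$-escape. Call $q$ *good* if

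1) $T\subseteq L$,
2) $N\cup E\subseteq L^c$,
3) $L_j\not\subseteq L$ for all $j\in F$, and
4) $H_q\subseteq L$.

For each fixed $q$, the outcomes of the four tests converge to the truth values of 1)–4). So the machine converges to $h(q)$ for the least good $q$, if there is one.

We show that a good quadruple exists. Take $T,N,E,F$ from Lemma 5, and remove from $F$ every $j$ with $L_j\subseteq L$. This preserves $(*)$, and now 1), 2) and 3) hold. By $(*)$ we have $H_q\subseteq(L\cup E)-E\subseteq L$, which is 4).

Next we show that every good $q$ is correct. By 1) and 2), $T\subseteq L_i$ and $N\cap L_i=\emptyset$. By 3), $i\notin F$. Thus $L_i$ is a term of the union defining $H_q$. As $E\cap L=\emptyset$, it follows that $L\subseteq H_q$. Together with 4), this gives $H_q=L$.

Finally, let $R=\Sigma^*$. Then the statement "$q$ is good and $H_q\subseteq L_j\subseteq L$" is decidable in the limit. It holds for some pair $(q,j)$, and it implies $L_j=L$. It suffices to find the least such pair in the limit and to output $j$. $\square$

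The two extreme choices of $R$ give the following.

**COROLLARY 7.**

1) *Every thin indexed family of nonempty r.e. languages is inferable from negative data.*
2) *Condition B for $\Sigma^*$ is equivalent to Condition A, and it holds for every family of nonempty languages with finite thickness.*

**PROOF.** 1) In an $\emptyset$-escape from $L$, any string of $L$ would belong to the languages of infinitely many indices. So Theorem 6 applies with $R=\emptyset$.

2) Condition A is $(*)$ with $E=F=\emptyset$. Conversely, given the sets of Lemma 5, add to $N$ the set $E$ and one string of $L_j-L$ for each $j\in F$ with $L_j\not\subseteq L$. Then $T$ and $N$ witness Condition A.

Under finite thickness, take $T=\{u\}$ with $u\in L$. Let $N$ contain one string of $L'-L$ for each of the finitely many members $L'$ with $u\in L'\not\subseteq L$. $\square$

Thus Shinohara's theorem and Theorem 2 are both contained in the case $R=\Sigma^*$ of Theorem 6. The extension lies in the smaller test sets. In particular, the family of Theorem 4 is inferable from negative data.

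For another example, consider typed patterns [8]. Fix finitely many nonempty r.e. sets of nonempty strings, called types. A pattern is a nonempty string of symbols and typed variables, and its language is obtained by substituting for each variable a string of its type. Up to renaming of variables, only finitely many patterns produce a given string. Hence these languages are inferable from negative data, even if the types are undecidable.

Thinness is not needed either. If $V$ is an infinite r.e. set, the family of all $V-E$ with $E$ finite has infinite thickness, but satisfies Condition B for $\emptyset$.

REMARK. In Corollary 7, grammars cannot be replaced by indices in the family. To see this, start with $L_{2e+1}=L_{2e+2}=\{z(e,0)\}$ and run $M_e$ on a fixed recursive presentation of $Z_e^c$. At step $t$, put $z(e,0),\dots,z(e,t)$ into each of these two languages whose index differs from the current guess. The family is thin, and at least one of the two languages is $Z_e$. If $M_e$ converges to one of the two indices, the corresponding language is finite. Every other index names a language disjoint from $Z_e$. So $M_e$ does not converge to an index of $Z_e$.

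## 3. The Weakest Sufficient Condition

Can Condition B be weakened in turn? It is not necessary for an individual family. Take distinct strings $b_1,c_1,b_2,c_2,\dots$, and consider $L=\{b_1,b_2,\dots\}$ together with the languages $(L-\{b_n\})\cup\{c_n\}$. There is an escape from $L$. Yet the members are pairwise incomparable, so it suffices to guess the first unrefuted member.

We show, however, that no weaker sufficient condition has the closure properties of finite thickness. The argument is related to Angluin's example of tell-tales that cannot be enumerated [1] and to the limits on uniform inference in [2, 7]. The point here is that the obstacle can be built from *any* escape in a family of nonempty recursive languages.

DEFINITION 6. The *support* of a class is the union of its members. A *sum* is the union of countably many classes with pairwise disjoint supports. A pair $(\mathcal K,R')$ is a *copy* of $(\mathcal L,R)$ if some bijection $\pi$ between the supports, not necessarily recursive, carries the class $\mathcal L$ onto $\mathcal K$ and satisfies $x\in R\Leftrightarrow\pi(x)\in R'$.

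**THEOREM 8.** *Let $\mathcal L$ be an indexed family of nonempty recursive languages without repetitions, and let $R$ be recursive. The following are equivalent.*

1) *$\mathcal L$ satisfies Condition B for $R$.*
2) *Every indexed family $\mathcal K$ of nonempty r.e. languages without repetitions is inferable from negative data, provided that it has a test set $R'$ and is a sum of classes each of which is finite or, paired with $R'$, a copy of $(\mathcal L,R)$.*

*If 1) fails and $R$ is $\emptyset$ or $\Sigma^*$, there is a counterexample to 2) with $R'=R$.*

**PROOF.** Assume 1), and suppose that a member $K$ of $\mathcal K$ has an $R'$-escape. Since $K$ is nonempty, almost all languages of the escape meet $K$, and so lie in the summand of $K$. This summand is therefore infinite, and is a copy of $\mathcal L$. Its bijection carries a tail of the escape to an $R$-escape in $\mathcal L$, a contradiction. Hence 2) follows from Theorem 6.

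Now assume that 1) fails. We may suppose that $L=L_1$ has an $R$-escape. Given a finite set $C$ of strings and a finite set $J$ of indices, every sufficiently late term $(j,x)$ of the escape satisfies
$$j\notin J,\quad x\notin C,\quad x\in L_j-L,\quad L\cap C\subseteq L_j,\quad (R-L)\cap C\cap L_j=\emptyset. \tag{$**$}$$
These requirements are decidable, so a pair satisfying them can be found by search.

*Finite approximations to $\mathcal L$.* Put $J_0=\{1\}$ and $D_{-1}=\emptyset$. For $n=0,1,\dots$ proceed as follows.

Find a finite set $C_n$ which includes $D_{n-1}$ and the first $n$ strings, and for which the sets $L_j\cap C_n$ $(j\in J_n)$ are nonempty and pairwise distinct. Then find $(j_n,x_n)$ satisfying $(**)$ for $C_n$ and $J_n$. Put
$$D_n=C_n\cup\{x_n\},\qquad I_n=J_n\cup\{j_n\},\qquad J_{n+1}=I_n\cup\{n+2\},$$
$$L_j^n=L_j\cap D_n\quad(j\in J_n),\qquad L_{j_n}^n=(L\cap C_n)\cup\{x_n\}.$$

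This construction is effective. The sets $D_n$ increase to $\Sigma^*$, and the sets $I_n$ increase to the set of all indices. For $j\in I_n$ we have the following.

- (a) $L_j^n\subseteq L_j\cap D_n$, and these two sets agree on $R$. For $j=j_n$ this follows from $(**)$.
- (b) $L_j^n\subseteq L_j^{n+1}=L_j\cap D_{n+1}$, by (a) and $I_n\subseteq J_{n+1}$.
- (c) $L_{j_n}^n=L_1^n\cup\{x_n\}$, where $x_n\notin L_1^n$ and $x_n\notin D_{n-1}$.
- (d) The sets $L_j^n$ $(j\in I_n)$ are nonempty and pairwise distinct. Indeed, they are distinguished on $C_n$, except for the pair in (c), which is distinguished by $x_n$.

*The family $\mathcal K$.* Enumerate each $W_e$ so that at most one new element appears at each time $t\ge1$. Put $t_e(0)=0$, and for $1\le n\le|W_e|$ let $t_e(n)$ be the time at which the $n$-th element appears. Thus $t_e(n)\ge n$.

For $n\le|W_e|$ and $y\in D_n-D_{n-1}$, define
$$\pi_e(y)=\langle e,t_e(n),y\rangle.$$
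The maps $\pi_e$ are injective and have disjoint ranges. These ranges are uniformly recursive: given $\langle e,t,y\rangle$, compute the $n$ with $y\in D_n-D_{n-1}$, and test $t=t_e(n)$ by running the enumeration for $t$ steps.

Call $(e,j)$ *active* if $j\in I_n$ for some $n\le|W_e|$. For an active pair put
$$K_{e,j}=\bigcup\{\pi_e(L_j^n)\mid n\le|W_e|,\ j\in I_n\}.$$
The active pairs form an infinite r.e. set. Listing each of them once, we obtain an indexed family $\mathcal K$ of r.e. languages. Put
$$R'=\{\langle e,t,y\rangle\mid e,t\in\mathbb N,\ y\in R\}.$$
Note that $R'=R$ if $R$ is $\emptyset$ or $\Sigma^*$.

We check that $R'$ is a test set. Let $(e,j)$ be active and $y\in R$. By (a) and (b), a string $\langle e',t,y\rangle$ belongs to $K_{e,j}$ exactly when it is in the range of $\pi_e$ and $y\in L_j$. This is decidable. For $j=1$ the same equivalence holds for every $y$, since $1\in J_n$ for all $n$. So the languages $K_{e,1}$ are uniformly recursive.

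Next we describe the summands. If $W_e$ is infinite, (b) gives $K_{e,j}=\pi_e(L_j)$ for all $j$, and these languages form, with $R'$, a copy of $(\mathcal L,R)$. If $|W_e|=n$, they form the finite class $\{\pi_e(L_j^n)\mid j\in I_n\}$. By (d) and the disjointness of the ranges, the members of $\mathcal K$ are nonempty and pairwise distinct. Thus $\mathcal K$ is a sum of the kind described in 2).

Finally we show that $\mathcal K$ is not inferable. If $|W_e|=n$, then by (c)
$$K_{e,j_n}=K_{e,1}\cup\{\pi_e(x_n)\},$$
where $\pi_e(x_n)\notin K_{e,1}$ has height $t_e(n)\ge|W_e|$. A machine inferring $\mathcal K$ from negative data would therefore contradict Lemma 3, with $S_e=K_{e,1}^c$ and $S'_e=K_{e,j_n}^c$. $\square$

We now regard Condition B as a property of classes, by requiring distinct languages instead of distinct indices in Definition 5. The two readings agree for families without repetitions. They also agree when $R=\Sigma^*$, because by 2)–4) of that definition no language can then occur infinitely often in an escape.

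DEFINITION 7. A property of countable classes of nonempty languages is *admissible* if it holds for all finite classes, is preserved by bijective renaming of the support, and is preserved by sums.

Finite thickness is admissible. So are Condition B for $\emptyset$ and Condition B for $\Sigma^*$, by the first paragraph of the preceding proof.

**COROLLARY 9.** *Let $R$ be $\emptyset$ or $\Sigma^*$, and let $Q$ be an admissible property. Consider the following assertion.*

> (S) *Every indexed family of nonempty r.e. languages without repetitions that has test set $R$ and property $Q$ is inferable from negative data.*

1) *If* (S) *holds, every indexed family of nonempty recursive languages with property $Q$ satisfies, as a class, Condition B for $R$.*
2) (S) *holds relative to every oracle if and only if $Q$ implies Condition B for $R$.*

**PROOF.** 1) Suppose that such a class violates Condition B. Then it is infinite. It can be indexed without repetitions, since the least indices of its members form an r.e. set. Theorem 8 gives a family $\mathcal K$ with test set $R$ which is not inferable. As $Q$ is admissible, $\mathcal K$ has property $Q$, contrary to (S).

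2) The proofs of Lemma 3 and of Theorems 6 and 8 remain valid when the families, the machines and the sets $W_e$ are all taken relative to one oracle. The "if" part is then Theorem 6. For the "only if" part, take any countable class with property $Q$, choose an oracle which decides membership in some listing of it, and apply 1) relative to that oracle. $\square$

For recursive languages, part 1) says that Condition A cannot be improved by any admissible property. For r.e. languages, Condition A no longer suffices. Indeed, with distinct strings $a,b,c_1,c_2,\dots$, the class consisting of $\{a\}$ and all $\{a,b,c_n\}$ satisfies Condition A, but has an $\emptyset$-escape from $\{a\}$. Theorem 8 turns it into a family of r.e. languages without repetitions which satisfies Condition A and is not inferable from negative data.

## 4. Inference from Negative Data with Repeated Languages

Corollary 7 counts indices, whereas Shinohara's theorem counts languages. The difference is real when a language may be listed infinitely often. We measure it by the size of a team, a notion studied by Smith [11].

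DEFINITION 8. A *team* of $m$ machines infers a family from negative data if, on every negative presentation of a member, at least one of the machines converges to a grammar for that member.

**THEOREM 10.** *For indexed families of nonempty r.e. languages and inference from negative data, the following hold.*

1) *For $k\ge2$, every family of thickness at most $k$ is inferable by a team of $k-1$ machines.*
2) *For $k\ge3$, some family of thickness at most $k$ is not inferable by any team of $k-2$ machines.*
3) *Some family of finite thickness is not inferable by any team.*

**PROOF.** We begin with 1). Let $L$ be the member presented. Its first string $u$ is the first string that never occurs in the input, so it can be found in the limit. Let $c\le k$ be the number of distinct members containing $u$.

One machine handles the case $c\le2$. Let $U$ be the union of all members containing $u$, which is r.e. The machine decides in the limit whether $U\subseteq L$. If so, then $U=L$, and it guesses $U$. If not, some member containing $u$ is not included in $L$, and the only other member containing $u$ is $L$. The machine then guesses $L_j$ for the least $j$ with $u\in L_j\subseteq L$.

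For each value $c=3,\dots,k$ we use one more machine. It finds in the limit the least tuple $(j_1,\dots,j_c,C)$, with $C$ finite, such that every $L_{j_r}$ contains $u$ and the sets $L_{j_r}\cap C$ are pairwise distinct. If its value of $c$ is the true one, $L$ is among these languages. It guesses the union of those $L_{j_r}$ that are included in $L$. Each inclusion is decidable in the limit, and the union is $L$. Altogether we have used $k-1$ machines.

We turn to 2) and 3). Given effectively a number $e$ and a team $G_1,\dots,G_m$ from the list $M_0,M_1,\dots$, we construct a family of at most $m+2$ distinct nonempty subsets of $Z_e$ which this team does not infer.

Say that $(\sigma,r)$ *locks* a finite set $A$ if $\sigma$ is a sequence over $A^c$, the guess $G_r(\sigma)$ is a grammar for $A$, and $G_r(\sigma\tau)=G_r(\sigma)$ for all $\tau$ over $A^c$. This is a conjunction of r.e. and co-r.e. statements, so it is decidable in the limit.

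At stage $s$, put $A_{0,s}=\{z(e,0)\}$ and let $\sigma_{-1,s}$ be empty. For $i=0,\dots,m$, look among the first $s$ pairs for the least $(\sigma,r)$ which appears at stage $s$ to lock $A_{i,s}$ and in which $\sigma$ extends $\sigma_{i-1,s}$. Put $\sigma_{i,s}=\sigma$ if there is one, and $\sigma_{i,s}=\sigma_{i-1,s}$ otherwise. Obtain $A_{i+1,s}$ by adding to $A_{i,s}$ the first string of $Z_e$ that occurs neither in $A_{i,s}$ nor in $\sigma_{i,s}$.

For $0\le i\le m$ and every $s$, list the language
$$K_{i,s}=\begin{cases}A_{i,s}&\text{if }A_{i,s'}=A_{i,s}\text{ for all }s'\ge s,\\ Z_e&\text{otherwise.}\end{cases}$$
These languages are uniformly r.e. Each $i$ contributes at most one language other than $Z_e$, so there are at most $m+2$ distinct languages.

Assume that the team infers them all. We show by induction on $i\le m$ that $A_{i,s}$ and $\sigma_{i,s}$ converge to limits $A_i$ and $\sigma_i$, and that some $(\sigma_i,r_i)$ locks $A_i$.

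By the initial choice or the induction hypothesis, $A_{i,s}$ converges to a member $A_i$ of the family, and $\sigma_{i-1,s}$ converges to a sequence $\sigma_{i-1}$ over $A_i^c$. Suppose that no pair extending $\sigma_{i-1}$ locks $A_i$. Extend $\sigma_{i-1}$ in rounds, treating the machines in cyclic order. In each round append the next string of $A_i^c$. If the machine being treated now outputs a grammar for $A_i$, append strings of $A_i^c$ that change its guess.

This produces a negative presentation of $A_i$ on which each machine infinitely often is wrong or changes its guess, contrary to our assumption. So a locking pair exists, and the search converges to the least one. This completes the induction.

Now $\sigma_m$ extends each $\sigma_i$ and is a sequence over $A_m^c\subseteq A_i^c$. Hence $G_{r_i}(\sigma_m)$ is a grammar for $A_i$, for $i=0,\dots,m$. The sets $A_0,\dots,A_m$ are distinct, so $r_0,\dots,r_m$ are distinct. This is impossible with $m$ machines.

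For 2), assign a different $e$ to each team of size $k-2$ from the list, and take the sum of the resulting families. For 3), do the same with teams of all sizes. $\square$

Thus, when the listing is arbitrary, thickness 2 still guarantees inferability from negative data by one machine, and thickness 3 does not.

The converse in Theorem 8 is proved for a recursive family $\mathcal L$, and reaches other classes only through the oracles of Corollary 9. Our proof has to recognize a string of $L_j-L$, which an enumeration alone does not allow. We leave open whether Theorem 8, with $R=\emptyset$, holds without oracles for every indexed family of nonempty r.e. languages without repetitions.
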